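# Constructing the Optimal Path for Gradual Domain Adaptation: Arbitrary Targets, No Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) carries a classifier from a labeled source to an unlabeled target through intermediate domains. Wang, Li and Zhao (2022) argued that these domains should lie on the Wasserstein geodesic, and asked how to construct them efficiently from unlabeled target data. Estimating the geodesic generally takes a number of samples exponential in the dimension $d$. We prove that adaptation can avoid this cost. Suppose that the source has a Lipschitz score and satisfies a Poincaré inequality, and let the target be *any* distribution within Wasserstein distance $L$. By training a number of source-versus-target classifiers that is *independent of $d$*, we generate an entire path of labeled domains. After Gaussian augmentation of any fixed size, each is within total variation $\epsilon$ of the corresponding labeled domain on the true geodesic. When the geodesic preserves labels, training on the generated data is therefore as good as training on labeled target data, and the path length disappears from the error bound. If the source is also dominated by a strongly log-concave measure, the construction runs from raw samples in time polynomial in $d$. The constants are of tower type in general. For regular transport maps, the number of rounds is polynomial in all parameters.

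## 1 Introduction

A classifier can fail badly when its test distribution is far from its training distribution. GDA addresses this by crossing the gap in small steps. Kumar et al. (2020) analyzed self-training along $T$ unlabeled domains and obtained a bound exponential in $T$. Wang et al. (2022) gave a bound of the form
$$\text{source error}+O\big(T\Delta+T/\sqrt n\big)+\widetilde O\big(1/\sqrt{nT}\big),$$
where $n$ is the sample size per domain and $T\Delta$ is the Wasserstein length of the path. They concluded that a learner who can choose the path should choose the geodesic, and left its efficient construction open. He et al. (2024) then proposed GOAT, which interpolates an optimal matching between the two samples.

Two gaps remain. First, $T\Delta$ is at least the distance from source to target, and that distance already controls the error of the *unadapted* classifier. The bound therefore does not show what is gained by following the geodesic. Second, the geodesic between two samples is usually far from the population geodesic unless the samples are exponentially large in $d$. This leads to our question:

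> *Given only labeled source data and unlabeled target data in high dimension, can we generate intermediate domains that are as useful as labeled data from the true geodesic?*

We answer yes for every regular source and every target at bounded distance. The target need not have a density, and the transport map need not be continuous or belong to a small class.

- **A dimension-free reduction (Theorem 1).** Generating the path reduces to a number of binary classification problems that does not depend on $d$.
- **A bound without path length (Corollary 1).** If the geodesic preserves labels, the learned classifier competes with the best target classifier in the hypothesis class.
- **Complete algorithms (Theorem 2).** The classification problems can be solved from samples in polynomial time under log-concave domination. For any regular source, they can be solved using a pretrained denoiser and domain discriminator.

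The algorithm sees only noisy data, and noise can erase a constant fraction of the transport cost, however small its variance (Example 1). Our main work is to prove that the erased part has almost no effect on where the labels go.

## 2 Related Work

**Generated Intermediate Domains.** Abnar et al. (2021) interpolate features, He et al. (2024) interpolate an optimal matching, and Chen et al. (2026) use a semi-dual transport objective. The hypothesis that optimal transport preserves labels comes from Courty et al. (2017). We know of no earlier guarantee that recovers the transported labels for unrestricted targets with resources polynomial in $d$.

**Statistical Optimal Transport.** Minimax rates for smooth transport maps have exponents of order $1/d$ (Hütter and Rigollet, 2021). Better rates are known for maps of low complexity (Divol et al., 2022). Entropic and Gaussian-smoothed transport are easier to estimate at a fixed regularization level (Goldfeld and Greenewald, 2020; Rigollet and Stromme, 2022). However, the usual bounds on the regularization bias depend on $d$ (Pooladian and Niles-Weed, 2021), as do stability bounds for general transport maps (Delalande and Mérigot, 2023). We control both in a weaker sense that suffices for classification. Bounded distance in unbounded dimension is also the setting of transport on Wiener space (Feyel and Üstünel, 2004).

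**Tools.** Our algorithm combines known parts. It applies Frank–Wolfe steps to the semi-dual of entropic transport with a total variation penalty (cf. Chizat et al., 2018), and outputs a barycentric map (Seguy et al., 2018). Its analysis uses the energy pigeonhole argument of regularity lemmas (Tao, 2006) and the log-concavity of small-noise posteriors, familiar from proximal sampling (Lee et al., 2021). The polynomial-time implementation uses a recent approximation theorem announced by Bizeul and Klartag, stated in Appendix A.7.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. Let $G$ be an independent standard Gaussian vector and $\gamma_s=\mathcal N(0,sI)$. Put $P_sg=g*\gamma_s$ and $\mu^s=\mu*\gamma_s$. For $g:\mathbb R^d\to[0,1]$, the function $P_sg$ is $s^{-1/2}$-Lipschitz. Total variation, $\mathrm{TV}$, is the largest difference in the expectations of such a $g$. A random variable inside $\mathrm{TV}$ stands for its law. The notation $O(\cdot)$ hides only universal constants.

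### 3.1 Problem Setup

The source is a pair $(X,Y)\in\mathbb R^d\times\{-1,1\}$ with $X\sim\mu$. Target inputs have law $\nu$. Both laws are unknown and can be sampled. Fix $\kappa,L\ge1$.

**Assumption 1 (Regular Source).** The law $\mu$ has density $e^{-V}$ with $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\kappa$. Moreover, $\mathrm{Var}_\mu f\le\kappa\,\mathbb E_\mu|\nabla f|^2$ for every locally Lipschitz $f$.

This covers well-conditioned log-concave laws, their bounded smooth perturbations, and multimodal laws such as mixtures of finitely many unit Gaussians with bounded means.

**Assumption 2 (Bounded Shift).** $W_2(\mu,\nu)\le L$.

**The optimal path.** By Brenier's theorem, the optimal map from $\mu$ to $\nu$ is $x\mapsto x+u(x)$, where $u=\nabla\psi$ and $\psi(x)+|x|^2/2$ is convex. Since $\mu$ has full support, $\psi$ is finite everywhere. Normalize $\mathbb E\psi(X)=0$. Then $\|u(X)\|\le L$ and $\|\psi(X)\|\le\sqrt\kappa L$. For almost every $x$ and every $\xi$,
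$$\psi(x+\xi)\ge\psi(x)+u(x)\cdot\xi-\tfrac12|\xi|^2.\tag{1}$$
The labeled domain at time $t\in[0,1]$ on the geodesic is
$$\mathcal D_t=\mathrm{Law}(X+tu(X),\,Y).$$

### 3.2 Generating Domains with a Domain Classifier

**Definition 1 (Domain Learner).** Given samples from laws $P$ and $Q$, an $(R,\alpha)$-learner returns $D:\mathbb R^d\to[0,1]$ such that
$$\mathbb E_PD-\mathbb E_QD\ge\mathbb E_Pf-\mathbb E_Qf-\alpha$$
for every $R$-Lipschitz $f:\mathbb R^d\to[0,1]$.

This is agnostic binary classification with the domain as the label. Section 4.4 implements it for the pairs we need.

Fix a noise level $\eta>0$ and a penalty $A\ge1$. A function $p:\mathbb R^d\to[0,A]$ defines a kernel
$$k_p(x,dz)=\frac{e^{p(z)}\gamma_\eta(z-x)\,dz}{P_\eta e^p(x)}.$$
To sample it, repeatedly propose $z=x+\sqrt\eta G$ and accept with probability $e^{p(z)-A}$. Let $Z^p\sim k_p(X,\cdot)$, and let $q_p$ be its law.

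**Algorithm 1.** Start with $p=0$ and repeat:

1. Run an $(\eta^{-1/2},1/A)$-learner on $(\nu^\eta,q_p)$ to obtain $D$.
2. Estimate $\mathrm{gap}=(\mathbb E_{\nu^\eta}-\mathbb E_{q_p})(AD-p)$ within $1/2$, using fresh samples.
3. If the estimate exceeds $3/2$, replace $p$ by $p+A^{-2}(AD-p)$. Otherwise stop and return $\hat u(x)=\mathbb E[Z^p-X\mid X=x]$.

## 4 Theoretical Analyses

The analysis has two steps. We first show that the fine structure of any optimal transport map is invisible after noise is added. We then show that, at most noise levels in a suitable list, Algorithm 1 recovers the visible part of the map. All proofs are in Appendix A.

### 4.1 Transport Maps under Noise

Let $N_s$ be a standard Brownian motion independent of $X$, and set
$$Z_s=X+N_s,\qquad \bar u_s=\mathbb E[u(X)\mid Z_s].$$

**Definition 2 (Directional Error).** For jointly distributed $\xi$ and $Z$, let
$$[\xi]_Z=\sup_{w:\ |w|\le1}\mathbb E\,|w(Z)\cdot\xi|.$$

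A long vector has small directional error if $Z$ says little about its direction.

**Lemma 1 (Noise Stability of Optimal Transport).** For $0<\tau\le s\le1/(2\kappa)$,
$$[u(X)-\bar u_\tau]_{Z_s}=O\big(\sqrt\kappa L\,\tau^{1/4}s^{-1/2}\big).$$

**Lemma 2 (Small Directional Errors Are Invisible).** For all $M,\sigma,\epsilon>0$ there is $\iota(M,\sigma,\epsilon)>0$, independent of $d$, with the following property. If $\|a\|,\|b\|\le M$ and $[a-b]_Z\le\iota(M,\sigma,\epsilon)$, then every $g:\mathbb R^d\to[0,1]$ satisfies
$$\mathbb E\,|P_\sigma g(Z+a)-P_\sigma g(Z+b)|\le\epsilon.$$

Apply both lemmas with $s=\sigma=\eta/2$, noting that $Z_\eta+u(X)\sim\nu^\eta$. For $\eta\le1/\kappa$ and $\zeta>0$, we obtain
$$\mathrm{TV}(Z_\eta+\bar u_\tau,\ \nu^\eta)\le\zeta\tag{2}$$
for all $\tau$ below a positive threshold depending only on $\kappa,L,\eta,\zeta$.

**Example 1 (Hidden Displacement).** Let $\mu=\gamma_1$ and $u(x)_l=\sin(\sqrt d\,x_l)/\sqrt d$. The map $x+u(x)$ is coordinatewise increasing, hence optimal, and $W_2^2(\mu,\nu)\to1/2$ as $d\to\infty$. Yet $|\bar u_\tau|\le e^{-d\tau/(2+2\tau)}$, so (2) gives $\mathrm{TV}(\mu^\eta,\nu^\eta)\to0$ for every fixed $\eta$. No dimension-free noise level recovers this map, or even its cost.

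### 4.2 A Multiscale View of the Algorithm

For $Z$ jointly distributed with $X$, define
$$\mathsf C(Z)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid X)\,\|\,\mathcal N(X,\eta I)\big).$$

**Lemma 3 (Guarantee at One Scale).** If its estimates are accurate, Algorithm 1 stops after at most $2A^3$ updates. For every $Z^*$ jointly distributed with $X$, the final $p$ satisfies the following with $c=3$:
$$\mathsf C(Z^p)+A\,\mathrm{TV}(q_p*\gamma_\eta,\nu^{2\eta})\le\mathsf C(Z^*)+A\,\mathrm{TV}(Z^*,\nu^\eta)+c.\tag{3}$$

A single run may be misled by structure at its own noise level, or by moves whose cost is close to its penalty. The total cost is at most $L^2$, so few choices of noise level and penalty can be affected.

Fix $\sigma\le1/\kappa$ and an integer $K\ge1$. Set $\eta_1=\sigma/(4K)$. Given $\eta_i$, choose $0<\tau_i\le\eta_i/(2K)$ below the threshold in (2) for $\zeta=K^{-K-1}$, and set $\eta_{i+1}=\tau_i/2$. For each $i,j\in\{1,\dots,K\}$, run Algorithm 1 with
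$$\eta=\eta_i,\qquad A=K^j/\eta_i,$$
obtaining $\hat u_{ij}$. To move a source point $X$, draw $(i,j)$ uniformly and use the displacement $\hat U=\hat u_{ij}(X)$.

**Proposition 1 (Recovery of the Visible Displacement).** If every run satisfies (3) with $c=5$, then $\|\hat U\|\le3L$ and
$$[\hat U-u(X)]_{Z_{\sigma/2}}=O\big(\kappa L^2\sigma^{-1/2}K^{-1/4}\big).$$

### 4.3 Generalization Bound for the Generated Path

From now on, *dimension-free* means depending only on $\kappa,L,\sigma,\epsilon,\delta$.

**Theorem 1 (Construction of the Optimal Path).** Let Assumptions 1 and 2 hold, and let $\sigma,\epsilon,\delta\in(0,1)$. There is a dimension-free $C$ and a dimension-free choice of parameters for which the procedure above

- makes at most $C$ learner calls, each with $R,1/\alpha\le C$, and
- uses at most $C$ further unlabeled samples.

With probability at least $1-\delta$, its output satisfies
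$$\sup_{t\in[0,1]}\ \sup_{g:\mathbb R^d\to[0,1]}\mathbb E\,\big|P_\sigma g(X+t\hat U)-P_\sigma g(X+tu(X))\big|\le\epsilon.\tag{4}$$
In particular, for every $t\in[0,1]$,
$$\mathrm{TV}\Big((X+t\hat U+\sqrt\sigma G,\ Y),\ (X+tu(X)+\sqrt\sigma G,\ Y)\Big)\le2\epsilon.\tag{5}$$

Let $\ell$ be a loss with values in $[0,1]$ that is $\rho$-Lipschitz in the prediction. Write $\mathrm{err}(h)$ for the target risk, and $\mathrm{err}^\sigma(h)$ for that risk when $\sqrt\sigma G$ is added to the input. Let $\lambda$ be the total variation distance between the real labeled target and $\mathcal D_1$. Thus $\lambda=0$ when the geodesic preserves labels. Some such term is necessary, because target labels are never observed.

**Corollary 1 (Generalization Bound).** Generate $n$ examples $(X+\hat U+\sqrt\sigma G,Y)$ from fresh labeled source data. Suppose $\mathcal H$ has Rademacher complexity at most $B/\sqrt n$ on their distribution, and let $\hat h$ minimize their empirical loss. With probability at least $1-2\delta$,
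$$\mathrm{err}^\sigma(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}^\sigma(h)+2\lambda+4\epsilon+O\left(\frac{\rho B+\sqrt{\log(2/\delta)}}{\sqrt n}\right).$$
Suppose further that each $h\in\mathcal H$ has the form $f(Wx)$, with $f$ 1-Lipschitz and $\|W\|_F\le R$. Then the same bound holds for $\mathrm{err}$, with an additional term $2\rho R\sqrt\sigma$.

The last case includes linear models and norm-bounded neural networks.

**Comparison with Wang et al. (2022).** Their bound charges the full path length even with unlimited data. In Corollary 1, the length affects only the resources needed, and $\epsilon$ and $\sigma$ can be arbitrarily small. No intermediate data are required. In exchange, we assume a regular source and pay $\lambda$.

The proof also gives a statement about optimal transport itself.

**Corollary 2 (Dimension-Free Stability).** Let $\mu$ satisfy Assumption 1, and let $\nu,\nu'$ both satisfy Assumption 2, with displacements $u,u'$. There is a dimension-free $\delta_0>0$ such that $W_1(\nu,\nu')\le\delta_0$ implies
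$$\sup_{g:\mathbb R^d\to[0,1]}\mathbb E\,|P_\sigma g(X+u(X))-P_\sigma g(X+u'(X))|\le2\epsilon.$$

### 4.4 Cost of Constructing the Optimal Path

To evaluate $\hat u(x)$, average $O((d+L^2)/(\sigma\epsilon^2))$ draws from $k_p(x,\cdot)$ and subtract $x$. This adds at most $\epsilon$ to (4). It remains to supply the learner. We count expected real arithmetic operations and take $d\ge2$.

**Theorem 2 (Two Implementations).** Under Assumptions 1 and 2, the conclusions of Theorem 1 can be achieved with probability at least $1-2\delta$ in either of the following ways.

**(a) From samples.** Suppose $\mu\le\kappa\pi$ for an unknown $(1/\kappa)$-strongly log-concave law $\pi$, and $\mathbb E|X|^2\le\kappa d$. Then $d^C$ time and unlabeled samples suffice, with $C$ dimension-free.

**(b) From pretrained models.** There is a dimension-free $\delta_0>0$ for which the following suffice at each level $\eta=\eta_i$:

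- a denoiser that samples $\mathrm{Law}(X\mid Z_\eta)$ with mean total variation error at most $\delta_0$;
- a discriminator $\hat\omega:\mathbb R^d\to[0,1]$ with $\int|\hat\omega-\omega|\,d(\mu^\eta+\nu^\eta)\le\delta_0$, where $\omega=d\nu^\eta/d(\mu^\eta+\nu^\eta)$.

The numbers of samples and model calls needed to run the procedure, and to draw from each $k_p$, are then dimension-free.

The moment condition in (a) holds automatically for a centered source. Part (b) needs no log-concavity.

The repeated use of (2) makes the constants above of tower type. Regular maps need only one scale, and for them the geodesic itself is recovered.

**Proposition 2 (Regular Maps).** Suppose also that $x+u(x)$ is $\beta$-Lipschitz, with $\beta\ge1$, and that $\mathbb E\|\nabla u(X)\|_F^2\le L^2$. Then one run of Algorithm 1 with accurate estimates achieves $\mathbb E|\hat u(X)-u(X)|\le\epsilon$. Here $1/\eta$, $A$ and the number of rounds are polynomial in $\kappa,\beta,L,1/\epsilon$.

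Finally, some condition on the source is needed. Bounded inputs and large-margin linear classifiers do not suffice.

**Proposition 3 (Irregular Sources).** There is $c>0$ such that the following holds for all $d\ge3$. For every learner using $n$ samples per domain, there are source and target domains in the unit ball for which:

1. the optimal coupling is unique and preserves labels;
2. every domain on the geodesic is linearly separable with margin $1/8$;
3. the learner's expected target classification error is at least $\frac12-n(n+1)e^{-cd}$.

## 5 Conclusion and Discussion

For a regular source and any target at bounded distance, the labeled domains on the optimal path can be generated, up to arbitrarily small Gaussian augmentation, from a dimension-free number of classification problems. Under log-concave domination, this answers the construction question of Wang et al. (2022) in time polynomial in the dimension.

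The result concerns dependence on dimension and does not give a practical running time. Even in Proposition 2, rejection sampling can cost $e^A$ proposals. Also, $L$ bounds the total displacement, so shifts that move every coordinate by a constant amount are outside the polynomial-time guarantee. It remains open whether the tower can be removed, and whether $L$ can be allowed to grow polynomially with $d$.

## Appendix A: Proof

The standard facts (H1)–(H4) are stated in A.7.

### A.1 Proof of Lemma 1 (Noise Stability of Optimal Transport)

Fix $w=w(Z_s)$ with $|w|\le1$, and let $0<\theta\le\sqrt s$. By (1),
$$\mathcal R_\theta(x,w):=\psi(x+\theta w)-\psi(x)-\theta w\cdot u(x)+\theta^2/2\ \ge0.$$
We first show that
$$\mathbb E[\mathcal R_\theta(X,w)+\mathcal R_\theta(X,-w)]\le16\sqrt\kappa L\,\theta^2/s.\tag{6}$$

Condition on $Z_s=z$. The law of $X$ has potential $V_z(x)=V(x)+|x-z|^2/(2s)$, whose Hessian lies between $I/(2s)$ and $2I/s$. For real $t$, the density of $X+tw$ relative to this law is $r_t(x)=e^{V_z(x)-V_z(x-tw)}$. With $S=w\cdot\nabla V_z(X)$, Taylor's theorem gives
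$$e^{tS-t^2/s}\le r_t(X)\le e^{tS}.$$
Since $r_t$ has mean one, $\mathbb Ee^{tS}\le e^{t^2/s}$. Hence $\|r_\theta\|\le e^2$ and $\|\cosh(\sqrt sS)\|\le e^2$. The same two-sided bound gives
$$-2\theta^2/s\le r_\theta+r_{-\theta}-2\le2(\cosh(\theta S)-1)\le2(\theta^2/s)\cosh(\sqrt sS).$$
Thus $\|r_\theta+r_{-\theta}-2\|\le15\theta^2/s$. These norm bounds also hold unconditionally. The left side of (6) equals $\theta^2+\mathbb E[\psi(X)(r_\theta+r_{-\theta}-2)]$, so Cauchy–Schwarz proves (6). It also gives $\mathbb E|u(X+\theta w)|\le e^2L$.

Now let $X'$ be a conditionally independent copy of $X$ given $(Z_\tau,Z_s)$. This conditional law is $\mathrm{Law}(X\mid Z_\tau)$, which is $1/(2\tau)$-strongly log-concave. Apply (H3) to $x\mapsto\psi(x+\theta w)-\psi(x)$ and use (6):
$$\theta\,\mathbb E|w\cdot(u(X)-u(X'))|\le32\sqrt\kappa L\,\theta^2/s+2\sqrt{2\tau}\,(e^2+1)L.$$
Take $\theta=\tau^{1/4}s^{1/2}$, and average over $X'$ using Jensen's inequality. ∎

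### A.2 Proof of Lemma 2 (Small Directional Errors Are Invisible)

In $L^2(\gamma_1)$, define
$$g_z(y)=g(z+\sqrt\sigma y),\qquad \mathcal E_a(y)=e^{a\cdot y/\sqrt\sigma-|a|^2/(2\sigma)}.$$
Then $g_z$ has norm at most one, $P_\sigma g(z+a)=\langle g_z,\mathcal E_a\rangle$, and $\langle\mathcal E_a,\mathcal E_b\rangle=e^{a\cdot b/\sigma}$.

Put $H=2M/\sqrt\epsilon$ and $F=(\mathcal E_a-\mathcal E_b)\mathbf 1\{|a|,|b|\le H\}$. The discarded event has probability at most $\epsilon/2$. Let $(a',b',F')$ be a conditionally independent copy given $Z$. Cauchy–Schwarz in the tensor product gives
$$\mathbb E[\langle g_Z,F\rangle^2\mid Z]=\big\langle g_Z\otimes g_Z,\ \mathbb E[F\otimes F\mid Z]\big\rangle\le\mathbb E[\langle F,F'\rangle^2\mid Z]^{1/2}.$$
When all four vectors have length at most $H$,
$$|\langle F,F'\rangle|\le e^{H^2/\sigma}\min\left\{2,\ \frac{|(a-b)\cdot a'|+|(a-b)\cdot b'|}{\sigma}\right\}.$$
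Otherwise the inner product is zero.

The pair $(a',b')$ is a function of $Z$ and independent randomness. Conditioning on that randomness and applying Definition 2 yields
$$\mathbb E|\langle g_Z,F\rangle|\le\big(\mathbb E\langle F,F'\rangle^2\big)^{1/4}\le\big(4H\sigma^{-1}e^{2H^2/\sigma}[a-b]_Z\big)^{1/4}.$$
It suffices to take $\iota=(\epsilon/2)^4\sigma e^{-2H^2/\sigma}/(4H)$. ∎

### A.3 Proof of Lemma 3 (Guarantee at One Scale)

Each update is a convex combination, so $0\le p\le A$ throughout. Define
$$\Phi(p)=\mathbb E_{\nu^\eta}p-\mathbb E\log P_\eta e^p(X).$$
Then $\Phi(0)=0$ and $\Phi(p)\le A$. For $f=AD-p\in[-A,A]$, Hoeffding's lemma under $k_p(X,\cdot)$ gives
$$\Phi(p+A^{-2}f)-\Phi(p)\ge A^{-2}\big(\mathrm{gap}-\tfrac12\big).$$
An update occurs only when $\mathrm{gap}\ge1$, so there are at most $2A^3$ updates.

At termination, $\mathrm{gap}\le2$. Since $\mathsf C(Z^p)=\mathbb E_{q_p}p-\mathbb E\log P_\eta e^p(X)$,
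$$\mathsf C(Z^p)+A(\mathbb E_{\nu^\eta}-\mathbb E_{q_p})D=\Phi(p)+\mathrm{gap}.$$
The learner competes with every $P_\eta g$ for $0\le g\le1$. Therefore
$$(\mathbb E_{\nu^\eta}-\mathbb E_{q_p})D\ge\mathrm{TV}(q_p*\gamma_\eta,\nu^{2\eta})-1/A.$$
Finally, the Donsker–Varadhan inequality gives $\mathbb Ep(Z^*)-\mathbb E\log P_\eta e^p(X)\le\mathsf C(Z^*)$. Hence $\Phi(p)\le\mathsf C(Z^*)+A\,\mathrm{TV}(Z^*,\nu^\eta)$. Combining these bounds proves (3). ∎

### A.4 Proof of Proposition 1 (Recovery of the Visible Displacement)

**Step 1: most scales carry little energy.** Define
$$a_i=\|\bar u_{\tau_i}-\bar u_{2\eta_i}\|^2,\qquad b_{ij}=\mathbb E\big[|\bar u_{\tau_i}|^2\,\mathbf 1\{K^j<|\bar u_{\tau_i}|^2\le K^{j+1}\}\big].$$
The process $\bar u_s$ is a reverse martingale, and $\tau_i=2\eta_{i+1}$. Therefore
$$\sum_ia_i\le L^2,\qquad \sum_jb_{ij}\le L^2\quad\text{for each }i.\tag{7}$$
Fix $(i,j)$ and drop the index from $\eta_i$ and $\tau_i$. Write
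$$s=\sigma/2,\qquad \Lambda=K^j=\eta A,\qquad v=\bar u_\tau,\qquad v^\circ=v\,\mathbf 1\{|v|^2\le K\Lambda\}.$$
Markov's inequality gives $\Pr(v\ne v^\circ)\le L^2/(K\Lambda)$.

**Step 2: comparing costs.** Take $Z^*=Z_\eta+v^\circ$. Given $(X,N_\tau)$, the vectors $Z^*$ and $Z_\eta$ are Gaussian with covariance $(\eta-\tau)I$, and their means differ by $v^\circ$. Convexity of relative entropy and (2) give
$$\mathsf C(Z^*)\le\frac{\|v^\circ\|^2}{2(\eta-\tau)},\qquad \Lambda\,\mathrm{TV}(Z^*,\nu^\eta)\le\frac{2L^2}K.$$

Apply (H2) conditionally on $X$. We can then realize $Z^p=Z_\eta+U$ with $\frac12\|U\|^2\le\eta\,\mathsf C(Z^p)$. We draw $U$ from $(X,N_\eta)$ and independent randomness. Thus
$$\mathbb E[U\mid X]=\hat u_{ij}(X),\qquad Z_{2\eta}+U\sim q_p*\gamma_\eta.$$
Multiplying (3) by $\eta$ gives
$$\tfrac12\|U\|^2+\Lambda\,\mathrm{TV}(Z_{2\eta}+U,\nu^{2\eta})\le\tfrac12\|v^\circ\|^2+4L^2/K.$$
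In particular, $\|\hat u_{ij}(X)\|\le\|U\|\le3L$.

Let tildes denote a second copy of $(X,N)$ and of the variables defined from it. Couple this copy with $(X,N,U)$ so that $Z_{2\eta}+U=\tilde Z_{2\eta}+\tilde v$ with the largest possible probability. Let $E$ be the event that this equality fails or that $\tilde v\ne\tilde v^\circ$, and let $\zeta=\Pr(E)$. Bound (2) persists after adding more noise, so
$$\tfrac12\|U\|^2+\Lambda\zeta\le\tfrac12\|v^\circ\|^2+6L^2/K.\tag{8}$$
In particular, $\zeta=O(L^2/K)$.

**Step 3: removing the noise.** Given $Z_{2\eta}=z$, the residual $X-z$ has potential
$$y\mapsto V(z+y)+|y|^2/(4\eta).$$
This is $1/(4\eta)$-strongly convex. Replacing $z$ by $z'$ changes its gradient by at most $\kappa|z-z'|$. By (H2), the two residual laws are within $W_2$ distance $4\kappa\eta|z-z'|\le|z-z'|/K$.

Let $\mathcal G$ be generated by all the variables in Step 2. Given $\mathcal G$, draw $X'$ and $\tilde X'$ from the posteriors at $Z_{2\eta}$ and $\tilde Z_{2\eta}$, coupling their residuals optimally. Both have law $\mu$. Since $2\eta\le s$, the pair $(X',Z_s)$ has the same law as $(X,Z_s)$. On $E^c$,
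$$X'-\tilde X'=\tilde v-U+r,\qquad\text{where }\|r\mathbf 1_{E^c}\|\le4L/K.\tag{9}$$

Define
$$\Gamma=\mathbb E[\psi(X')-\psi(\tilde X')\mid\mathcal G]+\tfrac12|U|^2-\tfrac12|\tilde v^\circ|^2.$$
The two potential terms have equal means, so (8) gives $\mathbb E\Gamma\le-\Lambda\zeta+6L^2/K$. By Cauchy–Schwarz and the definition of $b_{ij}$,
$$-\mathbb E[\Gamma\mathbf 1_E]\le2L\sqrt{\kappa\zeta}+\tfrac12\Lambda\zeta+\tfrac12b_{ij}\le\Lambda\zeta+\frac{2\kappa L^2}{\Lambda}+\tfrac12b_{ij}.$$
Adding the two bounds yields
$$\mathbb E[\Gamma\mathbf 1_{E^c}]\le\tfrac12b_{ij}+8\kappa L^2/K.\tag{10}$$

**Step 4: testing a direction.** Fix $w=w(Z_s)$ with $|w|\le1$, and let $0\le\theta\le\sqrt s$. Put $\xi=\tilde v-U+\theta w$, so $\|\xi\|\le5L$. On $E^c$, (1) and (9) give
$$\psi(X'+\theta w)-\psi(\tilde X')\ge u(\tilde X')\cdot(\xi+r)-\tfrac12|\xi+r|^2.\tag{11}$$

The vector $\tilde u=\mathbb E[u(\tilde X')\mid\mathcal G]$ is the second copy of $\bar u_{2\eta}$, so $\|\tilde v-\tilde u\|^2=a_i$. The conditional mean of the right side of (11) is
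$$\tfrac12|\tilde v|^2-\tfrac12|U-\theta w|^2-e_w,$$
where
$$e_w=(\tilde v-\tilde u)\cdot\xi-\mathbb E\big[r\cdot(u(\tilde X')-\xi-r/2)\mid\mathcal G\big].$$
Cauchy–Schwarz gives
$$\mathbb E[|e_w|\mathbf 1_{E^c}]=O(L\sqrt{a_i}+L^2/K).\tag{12}$$

Now expand the left side of (11) using $\mathcal R_\theta$ from A.1. Taking conditional means, we obtain on $E^c$
$$\theta\,w\cdot(U-\bar u_{2\eta})\le\Gamma+\mathbb E[\mathcal R_\theta(X',w)\mid\mathcal G]+e_w.$$
The same inequality holds for $-w$. Since $\mathcal R_\theta\ge0$, bounds (6), (10) and (12) imply
$$\theta\,\mathbb E\big[|w\cdot(U-\bar u_{2\eta})|\mathbf 1_{E^c}\big]=O\left(L\sqrt{a_i}+b_{ij}+\frac{\kappa L^2}K+\frac{\sqrt\kappa L\theta^2}s\right).$$
On the remaining event,
$$\mathbb E\big[|U-\bar u_{2\eta}|\mathbf 1_E\big]\le4L\sqrt\zeta=O(L^2/\sqrt K).$$

Choose $\theta=\sqrt s\,K^{-1/4}$, take the supremum over $w$, and average over $(i,j)$ using (7). The average of $[U-\bar u_{2\eta}]_{Z_s}$ is $O(\kappa L^2s^{-1/2}K^{-1/4})$. By Lemma 1 and $2\eta\le1/K$, the same bound holds for the average of $[U-u(X)]_{Z_s}$.

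**Step 5: passing to the output.** Jensen's inequality lets us replace $U$ by $\mathbb E[U\mid X,Z_s]$ in the last bound. Given $X$, the vector $U$ depends on $N$ only through $N_\eta$. The Gaussians $N_\eta$ and $N_s$ have correlation $\sqrt{\eta/s}$, so the Hermite expansion gives
$$\big\|\mathbb E[U\mid X,Z_s]-\mathbb E[U\mid X]\big\|\le\sqrt{\eta/s}\,\|U\|\le3L/\sqrt K.$$
We may therefore replace $U$ by $\hat u_{ij}(X)$. Finally, the directional error of the random choice $\hat U$ is at most the average of the individual directional errors. ∎

### A.5 Proof of Theorem 1 and Its Corollaries

**Theorem 1.** By the semigroup property, decreasing $\sigma$ only strengthens (4). We may thus assume $\sigma\le1/\kappa$. Choose $K$ so that the bound in Proposition 1 is at most $\iota(3L,\sigma/2,\epsilon)$.

All $\eta_i$ and $A$ are then dimension-free. Lemma 3 bounds the number of calls, and we abort any run that exceeds that bound. By Hoeffding's inequality and a union bound, a dimension-free number of samples makes all estimates accurate with probability $1-\delta$.

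Apply Lemma 2 with variance $\sigma/2$, $Z=Z_{\sigma/2}$, $a=t\hat U$ and $b=tu(X)$. The noise $N_{\sigma/2}$ is independent of $(X,\hat U)$. Averaging over it inside the absolute value gives (4).

For a test function $g(z,y)\in[0,1]$, apply (4) to $g(\cdot,1)$ and $g(\cdot,-1)$ and add the two bounds. This proves (5).

For the evaluation cost stated in Section 4.4, note that $\|Z^p-X\|^2\le2\eta d+18L^2$ and that $P_\sigma g$ is $\sigma^{-1/2}$-Lipschitz. ∎

**Corollary 1.** By (5), the risk of every $h$ on the generated distribution is within $2\epsilon+\lambda$ of $\mathrm{err}^\sigma(h)$. Combine this with the standard Rademacher bound for empirical risk minimization. For $h=f(W\cdot)$,
$$|\mathrm{err}^\sigma(h)-\mathrm{err}(h)|\le\rho\sqrt\sigma\,\mathbb E|WG|\le\rho R\sqrt\sigma,$$
which gives the last claim. ∎

**Corollary 2.** Run the procedure for $\nu$ with Bayes-optimal domain classifiers and exact gaps. We have $\mathrm{TV}(\nu^\eta,\nu'^\eta)\le\delta_0/\sqrt\eta$. Choose $\delta_0$ so that this is at most $1/A$ in every run. Then (3) also holds for $\nu'$, with $c=5$. The same $\hat U$ therefore satisfies (4) for both targets, and the triangle inequality finishes the proof. ∎

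### A.6 Proofs for Section 4.4

**Theorem 2(a).** We implement one learner call. Let $\alpha=1/(5A)$, and let $f:\mathbb R^d\to[0,1]$ be $\eta^{-1/2}$-Lipschitz. We have
$$q_p\le e^A\mu^\eta,\qquad \mu^\eta\le\kappa\pi^\eta,\qquad \mathrm{KL}(\nu^\eta\|\mu^\eta)\le L^2/(2\eta).$$
The last bound follows from convexity of relative entropy.

The law $\pi^\eta$ is $1/(\kappa+\eta)$-strongly log-concave, and $\sqrt{f+\alpha}$ has a dimension-free Lipschitz constant. Fix a dimension-free $\chi\in(0,\alpha/4)$. By (H4), some polynomial $Q$ of dimension-free degree $k$ is within $\chi$ of $\sqrt{f+\alpha}$ in $L^2(\mu^\eta)$. Consequently,
$$\mathbb E_{\mu^\eta}|Q^2-f-\alpha|\le4\chi.$$
This gives $\mathbb E_{q_p}Q^2\le\mathbb E_{q_p}f+\alpha+4e^A\chi$ and $\mu^\eta(Q^2<f)\le4\chi/\alpha$. Data processing for relative entropy then gives
$$\nu^\eta(Q^2<f)\le\frac{L^2/(2\eta)+\log2}{\log(\alpha/(4\chi))}.$$
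Choose $\chi$ so that this probability and $4e^A\chi$ are both at most $\alpha$.

We next bound the coefficients of $Q$. Since $\mathbb E_{\mu^\eta}Q^2\le9$, there is $x_0$ with $|x_0|^2\le2\kappa d$ and $\mathbb EQ(x_0+\sqrt\eta G)^2\le18$. Expand $Q$ in orthonormal Hermite polynomials of $(z-x_0)/\sqrt\eta$. There are at most $(d+1)^k$ terms, each with coefficient at most $\sqrt{18}$ in absolute value. Hence the monomial coefficient vector of $Q$ has squared norm at most $d^{C_1}$, with $C_1$ dimension-free.

Let $\varphi(z)$ list the monomials of degree at most $k$, set to zero outside the ball $|z|^2\le(3\kappa d+2L^2)/\alpha$. This ball has $\nu^\eta$-mass at least $1-\alpha$. Maximize the concave function
$$J(M)=\mathbb E_{\nu^\eta}\min\{\varphi^\top M\varphi,1\}-\mathbb E_{q_p}\varphi^\top M\varphi$$
over $M\succeq0$ with $\operatorname{tr}M\le d^{C_1}$. The rank-one matrix associated with $Q$ shows that
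$$\max J\ge(\mathbb E_{\nu^\eta}-\mathbb E_{q_p})f-4\alpha.$$

The matrix size, the diameter of the feasible set and the stochastic supergradients are all polynomially bounded in $d$. Projected stochastic supergradient ascent therefore finds an $\alpha$-optimal $M$ in polynomial time, with any prescribed constant failure probability.

The classifier $D=\min\{\varphi^\top M\varphi,1\}$ takes values in $[0,1]$ and has advantage at least $J(M)$. Since $f$ was arbitrary, $D$ satisfies Definition 1 with slack $5\alpha=1/A$. A draw from $q_p$ uses one source sample and at most $e^A$ expected evaluations of $p$. A union bound over the calls completes the proof. ∎

**Theorem 2(b).** The density of $q_p$ relative to $\mu^\eta$ is
$$m(z)=e^{p(z)}\,\mathbb E\big[1/P_\eta e^p(X)\mid Z_\eta=z\big].$$
Estimate the conditional mean with $n_0$ denoiser draws, and each value of $P_\eta e^p$ with $n_0$ Gaussian draws. Fix the random seeds, so that the estimate $\hat m$ is a function of $z$. Since $1\le e^p\le e^A$, we have $0\le\hat m\le e^A$ and
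$$\mathbb E\int|\hat m-m|\,d\mu^\eta\le e^A\delta_0+2e^{2A}/\sqrt{n_0}.$$

Relative to $\mu^\eta+\nu^\eta$, the signed measure $\nu^\eta-q_p$ has density $\omega-(1-\omega)m$. Return
$$D=\mathbf 1\{\hat\omega>(1-\hat\omega)\hat m\}.$$
Its advantage falls short of the best possible advantage by at most the $L^1$ error in this density. That error is at most
$$(1+e^A)\delta_0+\int|\hat m-m|\,d\mu^\eta.$$
By Markov's inequality, dimension-free choices of $\delta_0$ and $n_0$ make this at most $1/A$ in every call, with probability at least $1-\delta$.

Evaluating $D$ requires $n_0+1$ model calls and $n_0^2+1$ evaluations of the preceding $p$. The recursion has depth at most $2A^3+1$, so the total number of calls is dimension-free. ∎

**Proposition 2.** Run Steps 2 and 3 of A.4 with $\eta=1/(4\kappa K)$, $\Lambda=K$ and $\tau=0$. Then $v=u(X)$, and (2) holds with zero error. Write $a,b$ for the two energies in Step 1.

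Applying (H1) to the posterior gives $a\le4\eta L^2$. The field $u$ is $\beta$-Lipschitz, so the Poincaré inequality for $|u|^2$ gives
$$b\le\mathbb E|u(X)|^4/K\le(L^4+4\kappa\beta^2L^2)/K.$$

Let $S(x)=x+u(x)$. Since $S$ is the $\beta$-Lipschitz gradient of a convex function, (1) holds with the additional term $|S(x+\xi)-S(x)|^2/(2\beta)$ on the right. Use this in (11) with $\theta=0$. By (10) and (12),
$$\mathbb E\big[|S(X')-S(\tilde X')|^2\mathbf 1_{E^c}\big]=O\big(\beta(L\sqrt a+b+\kappa L^2/K)\big).$$
On $E^c$, identity (9) gives
$$S(X')-S(\tilde X')=(u(X)-U)+r+(u(X')-u(X))+(u(\tilde X)-u(\tilde X')).$$
The last two differences each have norm $\sqrt{2a}$. The event $E$ contributes $O(L^2/\sqrt K)$ to $\mathbb E|U-u(X)|$. By Jensen's inequality,
$$\mathbb E|\hat u(X)-u(X)|\le\mathbb E|U-u(X)|\le\mathrm{poly}(\kappa,\beta,L)\,K^{-1/4}.$$
A polynomial $K$ makes this at most $\epsilon$, and $A=4\kappa K^2$. ∎

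**Proposition 3.** We use a collision argument in the style of Ben-David and Urner (2012). Choose $m\ge e^{cd}$ vectors $z_l\in\mathbb R^{d-2}$ of length $1/2$, with pairwise distances at least $1/2$. Draw independent uniform signs $b,y_1,\dots,y_m$. The source is uniform on the points $(y_l/5,0,z_l)$, and the target is uniform on the points $(0,by_l/5,z_l)$. Point $l$ has label $y_l$ in both domains.

Matching $l$ to $l'$ costs $2/25+|z_l-z_{l'}|^2$, so the identity matching is uniquely optimal. At every time, the unit vector $(1,b,0)/\sqrt2$ separates the labels with margin $1/(5\sqrt2)>1/8$.

With probability at least $1-n(n+1)/m$, no source index occurs among the target samples or the test point. On this event, all observations, including the test input $x$, are independent of $b$. The test label is $b\,\mathrm{sign}(x_2)$, so the learner errs with probability $1/2$. Some fixed choice of signs is at least as hard as the average. ∎

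### A.7 Helper Lemmas

Let $\pi$ be $\alpha$-strongly log-concave, meaning that its negative log-density is $\alpha$-strongly convex. Let $f$ be locally Lipschitz.

**(H1) Poincaré inequality.** $\mathrm{Var}_\pi f\le\alpha^{-1}\mathbb E_\pi|\nabla f|^2$.

**(H2) Talagrand and log-Sobolev inequalities.** For every law $\pi'$,
$$W_2^2(\pi',\pi)\le\frac2\alpha\mathrm{KL}(\pi'\|\pi)\le\frac1{\alpha^2}\,\mathbb E_{\pi'}\Big|\nabla\log\frac{d\pi'}{d\pi}\Big|^2.$$

**(H3) $L^1$ Poincaré inequality.** For independent $X,X'\sim\pi$,
$$\mathbb E|f(X)-f(X')|\le2\alpha^{-1/2}\,\mathbb E_\pi|\nabla f|.$$

**(H4) Polynomial approximation [PA].** If $f$ is 1-Lipschitz and $k\ge1$, some polynomial of degree at most $k$ is within $O((\alpha k)^{-1/2})$ of $f$ in $L^2(\pi)$.

For (H1) and (H2), see Bakry et al. (2014). Fact (H3) follows from Pisier's Gaussian inequality and Caffarelli's contraction theorem. Fact (H4) is used only in Theorem 2(a).
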